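# Exact Error and Recovery Threshold of Empirical $\ell_2$ Risk Minimization for Noisy Generalized Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noisy generalized phase retrieval (NGPR) asks for a unit vector $x_0\in\mathbb K^d$, $\mathbb K=\mathbb R$ or $\mathbb C$, given $y_k=x_0^*A_kx_0+\eta_k$, $k\le n$. We determine the high-dimensional behaviour of empirical $\ell_2$ risk minimization (ERM) for Gaussian $A_k$ and an arbitrary noise vector independent of them. Let $\alpha>1$ be the limiting number of measurements per real unknown, and let $\|\eta\|^2/n\to\sigma^2$. The information-theoretic threshold for correlating with $x_0$ is $\sigma^2=2\alpha-1$. We prove that ERM has a sharp threshold for every $\alpha>1$, and that it attains the optimal one if and only if $\alpha\ge2$. For $\alpha>2$ the correlation vanishes with exponent $3/4$. For $\alpha\ge12$ we give the limiting error explicitly at every noise level. For ERM with known signal norm, Fyodorov predicted the correlation curve by the replica method. We prove his threshold and exponent for all $\alpha>1$, and show that his entire curve is correct if and only if $\alpha\ge(3+\sqrt{13})/2$.

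## 1 Introduction

Let $A_1,\dots,A_n\in\mathbb K^{d\times d}$ be known Hermitian matrices. Generalized phase retrieval, introduced by Wang and Xu [1], is the recovery of $x_0\in\mathbb K^d$ up to a global phase from the numbers $x_0^*A_kx_0$. In the noisy problem one observes $y_k=x_0^*A_kx_0+\eta_k$, and the standard estimator is

$$\widehat x\in\arg\min_{x\in\mathbb K^d}L(x),\qquad L(x)=\sum_{k=1}^n(y_k-x^*A_kx)^2 .$$

We normalize $\|x_0\|=1$. If this norm is known, one may instead use a minimizer $\check x$ of $L$ on the unit sphere.

Chen and Ng [2] asked how accurate $\widehat x$ is. For sub-Gaussian full-rank frames, $n\ge Cd$, and any $\eta$ independent of the frame, they proved

$$\|\widehat x\widehat x^*-x_0x_0^*\|_F\le C\|\eta\|\sqrt d/n. \tag{1.1}$$

Since $C$ is unspecified, this bound does not say how much noise ERM can withstand, or whether another estimator withstands more. We answer these questions for the Gaussian frame used in their experiments. Put $b=\dim_{\mathbb R}\mathbb K$, and let $n/(bd)\to\alpha>1$ and $\|\eta\|^2/n\to\sigma^2$.

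### 1.1 Related Works and Our Contributions

#### 1.1.1 The Error of ERM

For Gaussian noise the order of (1.1) is minimax optimal [3]. Huang, Li and Needell [4] obtained optimal orders for the heavy-tailed problem posed in [2], and Agterberg and Vidal [5] studied convex and non-convex matrix sensing with Gaussian comparison tools.

Theorem 4 gives the limit of the error itself. For $\alpha\ge12$ it is explicit for every $\sigma$ and passes through three regimes. The formula of the first regime holds at small noise for all $\alpha>1$.

#### 1.1.2 The Recovery Threshold

Standard arguments show that a spectral estimator correlates with $x_0$ when $\sigma^2<2\alpha-1$, and that under Gaussian noise no estimator does when $\sigma^2>2\alpha-1$ (Remark 1). Theorem 3 shows that ERM reaches this threshold exactly when $\alpha\ge2$. Thus, for $1<\alpha<2$, there are noise levels at which the spectral initialization of Wirtinger flow is informative while the global minimizer of $L$ is asymptotically orthogonal to $x_0$.

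#### 1.1.3 The Replica Prediction

The closest work is by Fyodorov [6], who studied $\check x$ over $\mathbb R$ with the non-rigorous replica method. He derived the functional (3.1) below. From it he predicted the correlation curve, the threshold $2\alpha-1$ and the exponent $3/4$, for all $\alpha>1$. Montanari and Subag [7] proved algorithmic upper bounds and comparison lower bounds for the minimum of such losses without a planted signal.

Theorem 5 proves Fyodorov's threshold and exponent. It proves his whole curve for $\alpha\ge(3+\sqrt{13})/2$, and disproves it on an interval of noise levels for every smaller $\alpha>1$.

#### 1.1.4 Spin Glass Techniques

Our starting point is a Parisi-type formula, Theorem 1. Formulas of this kind were recently proved for the spherical perceptron with bounded potential [8] and for non-convex multi-species spherical models [9]. We need quadratic, possibly complex, fields and an unbounded potential, so we give a proof. Its strategy is not new: it combines Mourrat's contact point argument [10], the Aizenman–Sims–Starr scheme [11] and Panchenko's ultrametricity theorem [12].

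The main contribution is the solution of the resulting min–max problem. Optimality conditions like (3.3) are known for Gaussian spherical models [13], and hidden convexity of related functionals is studied in [14].

### 1.2 Summary

| Source | Estimator | Range | Conclusion |
|---|---|---|---|
| [2] | $\widehat x$ | $\alpha\ge C$ | error $O(\sigma/\sqrt\alpha)$ |
| [6], heuristic | $\check x$ | $\alpha>1$ | predicted correlation curve |
| Theorem 3 | $\widehat x$ | $\alpha>1$ | sharp threshold, optimal iff $\alpha\ge2$ |
| Theorem 3 | $\widehat x$ | $\alpha>2$ | critical exponent $3/4$ |
| Theorem 4 | $\widehat x$ | $\alpha\ge12$ | explicit error for every $\sigma$ |
| Theorem 5 | $\check x$ | $\alpha>1$ | curve of [6] holds iff $\alpha\ge(3+\sqrt{13})/2$ |

**Outline.** Section 2 collects preliminaries. Section 3 states and proves the results, and Section 4 lists what remains open. The free energy bounds and two technical lemmas are proved in the appendices.

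## 2 Notations and Preliminaries

### 2.1 Notations

We write $\mathcal A(X)=(\operatorname{Tr}A_kX)_{k\le n}$ and $Y=1+\sigma^2$. Random quantities converge in probability, and "w.h.p." means with probability tending to one.

**Assumption 1.** The $A_k$ are independent, and $\operatorname{Tr}(A_kX)\sim\mathcal N(0,\|X\|_F^2)$ for every Hermitian $X$. The noise is independent of them. As $d\to\infty$, we have $n/(bd)\to\alpha\in(1,\infty)$ and $\|\eta\|^2/n\to\sigma^2$.

This is assumed throughout, with $\sigma>0$ unless stated otherwise. The noise may be deterministic, biased, correlated or sparse. Set

$$\widehat p=|x_0^*\widehat x|^2,\qquad \widehat\rho=\|\widehat x\|^2,\qquad \check p=|x_0^*\check x|^2,$$

so that $\|\widehat x\widehat x^*-x_0x_0^*\|_F^2=1-2\widehat p+\widehat\rho^{\,2}$. When $Y<2\alpha$, let $t_\sigma$ be the unique root in $(0,\alpha)$ of

$$3t^2-2t^3/\alpha=2\alpha-1-\sigma^2. \tag{2.1}$$

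### 2.2 The Gaussian Frame

**Proposition 1.** There are $c_0,C_0>0$ such that w.h.p. $\|\mathcal A(X)\|\le C_0\sqrt n\|X\|_F$ for all Hermitian $X$ of rank at most two, and $\|\mathcal A(xx^*)\|\ge c_0\sqrt n\|x\|^2$ for all $x$.

*Proof.* The unit-norm matrices of rank at most two have Gaussian width $O(\sqrt d)$. Chevet's inequality and Gaussian concentration give the first bound.

Take an $\varepsilon$-net of the unit sphere of size at most $(3/\varepsilon)^{bd}$. At each of its points, $\mathbb P(\|\mathcal A(vv^*)\|\le3C_0\varepsilon\sqrt n)\le(C\varepsilon)^n$. Since $\alpha>1$, the union bound tends to zero for small $\varepsilon$. The first bound then gives the second with $c_0=C_0\varepsilon$. ∎

### 2.3 Cascades and Overlap Arrays

The following two results are in [12, Chapters 2 and 4].

For $0<\zeta_1<\dots<\zeta_k<1$, let $(W_\iota)_{\iota\in\mathbb N^k}$ be the normalized weights of the Ruelle probability cascade. Write $\iota\wedge\iota'$ for the length of the common initial segment of two leaves.

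**Proposition 2.** Attach i.i.d. marks to the nodes of the tree, and let $X_\iota$ be a fixed function $X_k$ of the $k$ marks on the path to $\iota$. Define $X_{l-1}=\zeta_l^{-1}\log\mathbb E_l e^{\zeta_lX_l}$, where $\mathbb E_l$ integrates the $l$-th mark, and assume $\mathbb Ee^{\zeta_kX_k}<\infty$. Then $\log\sum_\iota W_\iota e^{X_\iota}$ has mean $X_0$, and its mean absolute deviation is bounded in terms of $\zeta$ alone. Two leaves sampled proportionally to $W_\iota e^{X_\iota}$ satisfy $\iota\wedge\iota'\ge l$ with averaged probability $1-\zeta_l$.

A symmetric random array $(K_{ij})$ satisfies the *Ghirlanda–Guerra identities* if, for every $m\ge2$, the law of $K_{1,m+1}$ given $(K_{ij})_{i,j\le m}$ is $\frac1m\operatorname{Law}(K_{12})+\frac1m\sum_{j=2}^m\delta_{K_{1j}}$.

**Proposition 3.** Let $(Q_{ij})$ be a real positive semidefinite array with unit diagonal. Suppose that its law is invariant under permutations of the indices and satisfies these identities. Then $\mu=\operatorname{Law}(Q_{12})$ is supported in $[0,1]$, and the law of the array is a continuous function of $\mu$. If $\mu$ has support $q_0<\dots<q_k$, the off-diagonal array has the law of $(q_{\iota^i\wedge\iota^j})$, where the leaves are sampled from the cascade with $\zeta_l=\mu([0,q_{l-1}])$.

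## 3 Main Results

### 3.1 The Limiting Risk

Let $0\le p<\rho$ and $\xi(t)=Y-2p+t^2$. A *profile* is a continuous, positive, concave, nonincreasing function $\chi$ on $[p,\rho]$. Define

$$D(t)=1+2t\chi(t)+2\int_t^\rho\chi,\qquad \mathcal E(\chi)=\frac{\xi(p)}{D(p)}+\int_p^\rho\Big(\frac{2t}{D(t)}-\frac1{\alpha\chi(t)}\Big)dt. \tag{3.1}$$

Put $e(p,\rho)=\sup_\chi\mathcal E(\chi)$ and $e(\rho,\rho)=\sigma^2+(1-\rho)^2$. Let $\mathcal M$ be the set of minimizers of $e$, and $\mathcal M_1$ the set of minimizers subject to $\rho=1$.

**Theorem 1.** For $\sigma\ge0$ and $0\le p\le\rho$,

$$\tfrac1n\min\{L(x):|x_0^*x|^2=p,\ \|x\|^2=\rho\}\longrightarrow e(p,\rho).$$

The limit is continuous in $(\sigma,p,\rho)$ and satisfies $\sqrt e\ge c_0\rho-\sqrt Y$. The distances from $(\widehat p,\widehat\rho)$ to $\mathcal M$ and from $(\check p,1)$ to $\mathcal M_1$ tend to zero.

*Proof.* By rotation invariance in $\mathbb R^n$, the law of the process $L$ depends on $\eta$ only through $\|\eta\|$. Also $\sqrt L$ is 1-Lipschitz in $\eta$. We may therefore take $\eta\sim\mathcal N(0,\sigma^2I_n)$. The case $p=\rho$ is then the law of large numbers.

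For $p<\rho$, write $x=\sqrt p\,x_0+\sqrt{\rho-p}\,v$ up to a phase, where $v$ is a unit vector in $x_0^\perp$. The residuals $r_k(v)=y_k-x^*A_kx$ are i.i.d. centered Gaussian fields with covariance $\Xi(v^*v')$, where

$$\Xi(q)=Y-2p+|p+(\rho-p)q|^2.$$

Let $Z=\int e^{-\beta L/2}dv$, with $dv$ the uniform probability measure and $\beta\ge2$. By Proposition 1, w.h.p. $L$ is $Cn$-Lipschitz in $v$. A cap of radius $1/\beta$ has measure at least $(3\beta)^{-bd}$. Hence

$$-\tfrac\beta2\min L-Cn\log\beta\le\log Z\le-\tfrac\beta2\min L.$$

Apply Lemma 3 of Appendix A and let $\beta\to\infty$. Piecewise affine profiles with negative slopes are uniformly dense among profiles, so the convergence follows.

By Proposition 1, the square root of the normalized minimum is w.h.p. locally Lipschitz in $(\sigma,\sqrt p,\sqrt{\rho-p})$, uniformly in $d$. It is also at least $c_0\rho-\sqrt Y-o(1)$. So the convergence is locally uniform and the minimizers are bounded, which gives the other claims. ∎

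### 3.2 The Optimal Profile

For a profile $\chi$, let $\gamma=-\chi'$ (right derivative), $\chi_0=\chi(p)$ and $D_0=D(p)$. Note that $D'=-2t\gamma$. Define

$$U(t)=\frac{\xi(p)}{D_0^2}+\int_p^t\frac{2s\,ds}{D(s)^2},\qquad G(t)=2tU(t)-\frac1\alpha\int_p^t\frac{ds}{\chi(s)^2},\qquad \overline G(t)=\int_t^\rho G. \tag{3.2}$$

By Lemma 5 of Appendix B, the optimal profile is unique and is characterized by

$$G(\rho)=0,\qquad \overline G\ge0,\qquad \int_p^\rho\gamma G=0. \tag{3.3}$$

The same lemma shows that $e$ is $C^1$ for $p<\rho$, with

$$\partial_Ye=\frac1{D_0},\qquad \partial_pe=\frac1{\alpha\chi_0}-\frac2{D_0},\qquad p\,\partial_pe+\rho\,\partial_\rho e=2\Big(e-\frac{Y-p}{D_0}\Big). \tag{3.4}$$

We use the scale-free variables

$$z=\frac{2t\chi}{D}\in[0,1),\qquad \kappa=\frac{t\gamma}{\chi},\qquad \Omega=z^3+\frac{3z^2}{2\kappa},\qquad \Theta(\kappa,z)=1-(3-4z)\kappa-2z(1-z)\kappa^2 .$$

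When $\gamma$ is bounded, Lemma 5 also gives

$$\alpha\chi(\rho)\,\partial_\rho e=\alpha z(\rho)-1-2\alpha\chi(\rho)^2U(\rho). \tag{3.5}$$

Differentiating (3.2) yields

$$\alpha\chi^2G'=2\alpha\chi^2U+\alpha z^2-1,\qquad t\chi^2G''=3z^2+2\kappa(z^3-1/\alpha). \tag{3.6}$$

Thus, for $t>0$, $G''$ is positive where $\gamma=0$ and has the sign of $\Omega-1/\alpha$ elsewhere. It vanishes exactly when

$$\kappa=\kappa_\alpha(z):=\frac{3\alpha z^2}{2(1-\alpha z^3)}.$$

Where $\gamma$ is positive and smooth,

$$\frac{tz'}z=1-\kappa(1-z),\qquad \frac{t\kappa'}\kappa=1+\kappa+\frac{t\gamma'}\gamma,\qquad \frac{t\Omega'}{\Omega}=\frac{3(\Theta-t\gamma'/\gamma)}{3+2\kappa z}. \tag{3.7}$$

Two facts will be used repeatedly.

**(F1)** For fixed $z\in(0,1)$, $\Theta$ has exactly one positive root in $\kappa$. It is positive before this root and negative after it.

**(F2)** On an interval where $\gamma$ is a positive constant, $\Omega'$ has the sign of $\Theta$, and once $\Theta$ is negative it stays negative. Indeed, at a zero of $\Theta$, (3.7) gives $t\Theta'=-2(2+\kappa z)/(3+2\kappa z)<0$.

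**Theorem 2.** For the optimal profile there are $p\le t_0\le t_1\le\rho$ such that $\{\overline G=0\}=[t_0,t_1]\cup\{\rho\}$. On this set $G=0$ and $G'\le0$. We have $t_0=p$ if and only if $p=0$. Moreover:

(a) $\chi$ is constant on $[p,t_0]$.

(b) On $(t_0,t_1)$ we have $\kappa=\kappa_\alpha(z)$ and $\Theta\ge0$.

(c) If $t_1<\rho$, then $\chi$ is affine and strictly decreasing on $(t_1,\rho)$. This interval contains a point where $\Omega>1/\alpha$, and a point where $\kappa=\kappa_\alpha(z)$ and $\Theta\le0$.

*Proof.* Let $\mathcal Z=\{\overline G=0\}$ and $t_0=\min\mathcal Z$. Write $\gamma(t)=\nu([p,t])$. Then (3.3) gives $\int\overline G\,d\nu=0$, so $\nu$ is carried by $\mathcal Z$. This proves (a).

If $p\in\mathcal Z$, then $0\le\overline G'(p)=-2pU(p)$, so $p=0$ and $G(p)=0$. Hence $G=0$ on all of $\mathcal Z$, and $\overline G\ge0$ forces $G'\le0$ there. If $p=0<t_0$, then $G$ is strictly convex on $[0,t_0]$ and vanishes at both ends. This contradicts $G'(t_0)\le0$.

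Call a component $(s_1,s_2)$ of $[t_0,\rho]\setminus\mathcal Z$ a gap. On a gap $\gamma$ is constant, and $\int_{s_1}^sG<0<\int_s^{s_2}G$ for every interior $s$. Since $G(s_1)=G(s_2)=0$, the function $G'$ takes the signs $-,+,-$ in this order. So $G''$ takes the signs $+,-$ in this order. It follows that $\gamma>0$ and that $\Omega$ crosses $1/\alpha$ downwards. By (F2),

$$\Theta(s_2-)<0,\qquad \Omega(s_2-)<1/\alpha.$$

Suppose $s_2<\rho$. At $s_2$ the variable $z$ is continuous and $\kappa$ can only jump upwards. By (F1), both inequalities hold at $s_2+$. Then $G''<0$, and hence $G<0$, just after $s_2$, so another gap starts there. By (F2), $\Omega<1/\alpha$ throughout that gap, which contradicts the preceding paragraph.

Thus every gap ends at $\rho$. This gives the form of $\mathcal Z$ and (c). On $(t_0,t_1)$ we have $G''=0$, so $\gamma=\chi\kappa_\alpha(z)/t$ is smooth, and (3.7) gives $\Theta=t\gamma'/\gamma\ge0$. ∎

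We now use minimality in $(p,\rho)$. Put

$$\omega=2\chi_0/D_0,\qquad \theta=\alpha Y\omega^2/2.$$

**Lemma 1.** Let $(p,\rho)\in\mathcal M\cup\mathcal M_1$. Then $p<\rho$, $\omega\le1/\alpha$ and $z(t)\le t/\alpha$.

(a) If $p>0$, then $z(t_0)=t_0/\alpha<1$ and

$$2\alpha-Y=t_0^2+2p(\alpha/t_0-1),\qquad p\ge t_0^3/\alpha. \tag{3.8}$$

In particular $Y<2\alpha$. The equality $p=t_0^3/\alpha$ holds if and only if $G'(t_0)=0$, and then $t_0=t_\sigma$. This is the case whenever $t_0<t_1$.

(b) If $p=0$, then $\theta\le\min\{1,Y/(2\alpha)\}$. If $\theta<1$, the optimal profile is affine.

*Proof.* The origin is not a minimizer, because $e(0,0)=Y>e(1,1)$. From $D\ge1$, $D_0\ge1+2p\chi_0$ and $\chi\le\chi_0$ we get, for $p>0$,

$$e(p,\rho)\le\rho^2-p^2+\sup_{s>0}\Big\{\frac{\xi(p)}{1+2ps}-\frac{\rho-p}{\alpha s}\Big\}=\rho^2-p^2+\Big(\sqrt{\xi(p)}-\sqrt{2p(\rho-p)/\alpha}\Big)_+^2 .$$

This is less than $e(\rho,\rho)$ for $p$ slightly below $\rho$. So minimizers have $p<\rho$.

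By (3.4), $\omega\le1/\alpha$, with equality if $p>0$. Since $(\chi/D)'=-\gamma(1-z)/D\le0$, we have $z(t)\le\omega t$.

If $p>0$, then $D_0=2\alpha\chi_0$, and on $[p,t_0]$

$$D_0^2\,G(t)=2t\xi(t)-4\alpha(t-p). \tag{3.9}$$

The equation $G(t_0)=0$ is the identity in (3.8). Given that identity, $D_0^2G'(t_0)=4(t_0^2-\alpha p/t_0)$. This proves (a).

If $p=0$, then $t_0=0$ and $\theta-1=\alpha\chi_0^2G'(0)\le0$, with equality when $t_1>0$. The bound $\theta\le Y/(2\alpha)$ restates $\omega\le1/\alpha$. ∎

**Lemma 2.** Suppose the optimal profile at $(0,\rho)$ is affine. Then $(0,\rho)\notin\mathcal M_1$. If $(0,\rho)\in\mathcal M$, then $\theta-1$ has the sign of $\alpha-2$.

*Proof.* The profile is not constant, since otherwise $G$ would be strictly convex with $G(0)=G(\rho)=0$. Put $w=\chi_0/\chi(\rho)>1$ and $u=D_0/D(\rho)>1$. Integration gives

$$z(\rho)=\frac{2(u-1)}{w-1},\qquad \frac{\alpha\chi_0^2G(t)}t=\theta+\frac{\alpha\omega^2}2\,\frac{t^2D_0}{D(t)}-\frac{\chi_0}{\chi(t)}. \tag{3.10}$$

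Suppose $(0,1)\in\mathcal M_1$, and put $c=\alpha\omega^2/2<1/2$. The conditions $G(1)=0$ and $G'(1)\le0$ read $w=\theta+cu$ and $2cu^2\le w(w-1)$. Since $\theta\le1$, we have $w-1\le cu$. Therefore $2u\le w\le1+u/2$, which is impossible for $u>1$.

Now suppose $(0,\rho)\in\mathcal M$, so that $\partial_\rho e=0$. The equation $G(\rho)=0$ says $2\alpha\chi(\rho)^2U(\rho)=1/w$, and (3.5) then gives $\alpha z(\rho)=1+1/w$. By (3.4), the integral in (3.1) vanishes. That integral equals $(\log u-\alpha^{-1}\log w)/\gamma$. Finally, evaluate (3.10) at $t=\rho$ using $\omega\rho=z(\rho)w/u$. These three facts give

$$w=u^\alpha,\qquad \alpha(u-1)=\frac{w^2-1}{2w},\qquad \theta=\frac{w(w+1-2u)}{u(w-1)}. \tag{3.11}$$

Lemma 6 of Appendix B determines the sign of $\theta-1$. ∎

### 3.3 NGPR near the Recovery Threshold

**Theorem 3.** For every $\alpha>1$ there is $\sigma_c\in(0,\sqrt{2\alpha-1}\,]$ with the following properties.

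(a) If $\sigma<\sigma_c$, then w.h.p. $\widehat p$ exceeds a positive constant. If $\sigma>\sigma_c$, then $\widehat p\to0$ and $\widehat\rho$ converges to a positive constant.

(b) $\sigma_c^2=2\alpha-1$ if and only if $\alpha\ge2$.

(c) If $\alpha>2$, then $\widehat p\to t_\sigma^3/\alpha$ for all $\sigma$ in a left neighbourhood of $\sigma_c$. Consequently,

$$\lim_{d\to\infty}|x_0^*\widehat x|\sim\alpha^{-1/2}\Big(\frac{\sigma_c^2-\sigma^2}{3}\Big)^{3/4}\qquad\text{as }\sigma\uparrow\sigma_c.$$

*Proof.* We first examine $p=0$. Let $B$ denote the integral in (3.1). For the dilated profile $\chi_\lambda(t)=\lambda^{-1}\chi(t/\lambda)$ on $[0,\lambda\rho]$,

$$\mathcal E(\chi_\lambda)=\frac Y{D_0}+\lambda^2B,\qquad G_\lambda(\lambda\rho)=\lambda^3G(\rho)+\frac{2\lambda\rho(1-\lambda^2)Y}{D_0^2}. \tag{3.12}$$

So $e(0,\rho)/Y$ depends only on $\rho^2/Y$, and its minimum $c_\alpha>0$ does not depend on $Y$.

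If $\partial_\rho e(0,\rho)=0$, then $B=0$ by (3.4). Every $\chi_\lambda$ then has value $e(0,\rho)$, and for $\lambda\ne1$ it violates (3.3). Hence *a positive critical point of $e(0,\cdot)$ is its unique minimizer*.

(a) At each point of $\mathcal M$, (3.4) gives $e=(Y-p)/D_0$, and thus

$$\partial_Y(e/Y)=p/(Y^2D_0)\ge0.$$

The right derivative of the continuous function $Y\mapsto\min e/Y$ is the least of these numbers over $\mathcal M$. So this function is nondecreasing. It is at most $c_\alpha$, and by Lemma 1(a) it equals $c_\alpha$ for $Y\ge2\alpha$. It tends to zero as $Y\downarrow1$, because $e(1,1)=\sigma^2$.

Let $Y_c=1+\sigma_c^2$ be the first point at which it equals $c_\alpha$. For $Y<Y_c$, the compact set $\mathcal M$ avoids $p=0$. For $Y>Y_c$, a minimizer with $p>0$ would give $e/Y<c_\alpha$ at slightly smaller $Y$, which is impossible. Theorem 1 now gives (a).

(b) Let $\alpha\ge2$ and $Y<2\alpha$. By Lemma 1(b), a minimizer with $p=0$ would have $\theta<1$ and an affine profile. Lemma 2 excludes this, so $Y_c=2\alpha$.

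Now let $\alpha<2$ and $Y=2\alpha$. Lemma 6 provides a solution $(u,w,\theta)$ of (3.11) with $0<\theta<1$ and $\bar z:=2(u-1)/(w-1)<1$. Take the affine profile on $[0,\rho]$ with

$$\chi(\rho)=\frac{\bar z}{2\rho(1-\bar z)},\qquad \chi(0)=w\chi(\rho).$$

It has $\omega=\bar zw/(u\rho)$, and we choose $\rho$ so that $\alpha Y\omega^2/2=\theta$. Reversing the computation in Lemma 2 shows that $G(\rho)=0$, that $B=0$, and that the right side of (3.5) vanishes. Differentiating (3.12) at $\lambda=1$ with the first variation (B.1) then gives $0=2B=2\gamma\int_0^\rho G$.

By (F2), the signs of $G''$ form a subsequence of $-,+,-$. The same holds for $G'$, since $G'(0)<0$. As $G(0)=G(\rho)=\int G=0$, the function $G$ is first negative and then positive. So (3.3) holds and the profile is optimal.

Thus $\rho$ is a critical point of $e(0,\cdot)$, and $\mathcal M=\{(0,\rho)\}$. At this point $\theta<1$ means $\omega<1/\alpha$, that is, $\partial_pe>0$. For $Y$ near $2\alpha$, all minimizers lie in a neighbourhood where $\partial_pe>0$, so they have $p=0$. Hence $Y_c<2\alpha$.

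(c) By Lemma 1(a), it suffices to show that $t_0<t_1$ at all minimizers when $Y$ is slightly below $2\alpha$. Otherwise, take minimizers with $t_0=t_1$ along a sequence $Y\uparrow2\alpha$. By (3.8), $p<t_0\to0$. A subsequence converges to a minimizer $(0,\rho)$ at $Y=2\alpha$, whose profile is affine by Lemma 5(c). Lemma 2 gives $\theta>1$, contradicting Lemma 1(b). The asymptotic formula follows from (2.1). ∎

**Remark 1.** The value $2\alpha-1$ is the information-theoretic threshold, by two standard arguments.

For impossibility we follow [15]. Let $x_0$ be uniform and the noise Gaussian. Let $\Lambda_x$ be the likelihood ratio of the signal $x$ against the law $\mathbb P_0$ under which $y\sim\mathcal N(0,YI_n)$ is independent of the frame. Mehler's formula gives $\mathbb E_0\Lambda_x\Lambda_{x'}=(1-T/Y)^{-n}$, where $T=|x^*x'|^2\sim\mathrm{Beta}(\frac b2,\frac{b(d-1)}2)$. For $Y>2\alpha$, every unit-vector estimator $v$ therefore satisfies

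$$\big(\mathbb E|x_0^*v|^2\big)^2\le\mathbb E_0\|\mathbb E_x\Lambda_xxx^*\|_F^2\le\mathbb E\,T(1-T)^{-n/Y}=O(1/d).$$

Conversely, up to $o(1)$ in operator norm, $n^{-1}\sum y_kA_k$ is distributed as $x_0x_0^*+\sqrt{Y/n}\,A_1$. By [16], the squared correlation of its top eigenvector with $x_0$ tends to $(1-Y/(2\alpha))_+$. This vanishes linearly at the threshold, whereas $\widehat p$ vanishes with exponent $3/2$. So even for $\alpha>2$, ERM is less correlated with the signal than its spectral initialization near the threshold.

### 3.4 NGPR at an Arbitrary Noise Level

Let $z_*\in(0,1)$ solve $z_*(1+z_*)=2/\alpha$, and put $\rho_*=\alpha z_*\in(1,2)$. Define

$$\sigma_*^2=2\alpha-1-3\rho_*^2+\frac{2\rho_*^3}\alpha,\qquad \delta_\sigma=\frac{\alpha-1-\sqrt{(\alpha-1)^2-3\sigma^2}}3,$$

$$R(t)=\rho_*\exp\int_{t/\alpha}^{z_*}\frac{3\alpha z(1-z)}{2-3\alpha z^2+\alpha z^3}\,dz\qquad(0\le t\le\rho_*).$$

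**Theorem 4.** Let $\alpha\ge12$. Then $(\widehat p,\widehat\rho)\to(p,\rho)$ and $\|\widehat x\widehat x^*-x_0x_0^*\|_F^2\to1-2p+\rho^2$, where

$$(p,\rho)=\begin{cases}\big(1-\delta_\sigma^2,\ 1+\delta_\sigma\big),&0<\sigma^2\le\sigma_*^2,\\[2pt] \big(t_\sigma^3/\alpha,\ R(t_\sigma)\big),&\sigma_*^2\le\sigma^2<2\alpha-1,\\[2pt] \big(0,\ R(0)\sqrt{(1+\sigma^2)/(2\alpha)}\big),&\sigma^2\ge2\alpha-1.\end{cases}$$

For every $\alpha>1$, the first line holds for all sufficiently small $\sigma$.

*Proof.* We construct a curve of critical points of $e$, indexed by $\rho$, and then use their profiles to bound $e$ everywhere. Each profile $\chi^\rho$ is defined on $[0,\rho]$, is constant on $[0,t_0]$, and has $\omega=1/\alpha$.

*Step 1: $\rho=1+\delta\in(1,\rho_*]$.* Take $t_0=\rho$ and

$$\chi^\rho\equiv\frac1{2(\alpha-\rho)},\qquad p_\rho=1-\delta^2,\qquad Y_\rho=1+2(\alpha-1)\delta-3\delta^2.$$

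Both parts of (3.8) hold, the inequality being equivalent to $\rho\le\rho_*$. So the convex function (3.9) has $G(\rho)=0$ and $G'(\rho)\le0$. It is therefore nonnegative, and (3.3) holds. Moreover $2\alpha\chi^2U(\rho)=\delta=\alpha z(\rho)-1$, so $\partial_pe=\partial_\rho e=0$. Here $1/D_0=1-\rho/\alpha$.

*Step 2: $\rho=R(t_0)$ with $0\le t_0\le\rho_*$.* For $0<z\le z_*$ we have

$$\kappa_\alpha(z)\le\bar\kappa:=\frac{3z}{(1-z)(1+2z)},\qquad \bar\kappa(1-z)<1,\qquad \Theta(\bar\kappa,z)=\frac{1-6z(1+z)+2z^3}{(1-z)(1+2z)^2}.$$

The last expression is positive because $\alpha\ge12$. By (F1), $\Theta(\kappa_\alpha(z),z)>0$.

Solve $tz'=z\big(1-\kappa_\alpha(z)(1-z)\big)$ backwards from $z(\rho)=z_*$. By the definition of $R$, $z(t)/t\to1/\alpha$ as $t\downarrow t_0$. Define $\chi=\chi^\rho$ on $(t_0,\rho]$ by

$$\chi(\rho)=\frac{z_*}{2\rho(1-z_*)},\qquad -\frac{t\chi'}\chi=\kappa_\alpha(z),$$

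and extend it by a constant. The function $2t\chi/z$ has derivative $2t\chi'$ and equals $1+2\rho\chi(\rho)$ at $\rho$, so it is $D$. By (3.7), $t\gamma'/\gamma=\Theta>0$, so $\chi$ is a profile.

Set $p_\rho=t_0^3/\alpha$ and $Y_\rho=2\alpha-3t_0^2+2t_0^3/\alpha$. By (3.9), $G(t_0)=G'(t_0)=0$ and $G\ge0$ on $[p_\rho,t_0]$. By (3.6), $G=0$ on $[t_0,\rho]$. So (3.3) holds. The right side of (3.5) is $\alpha z_*(1+z_*)-2=0$, so again $\partial_pe=\partial_\rho e=0$. Finally,

$$D_0=\frac1{1-z_*}\exp\int_{t_0/\alpha}^{z_*}\frac{\kappa_\alpha(z)\,dz}{1-\kappa_\alpha(z)(1-z)}.$$

*Step 3: global minimality.* The two families join at $\rho_*$. As $\rho$ runs from $1$ to $R(0)$, $Y_\rho$ increases strictly from $1$ to $2\alpha$, and $m(\rho):=1/D_0$ decreases strictly.

Fix $Y\in(1,2\alpha)$, and restrict $\chi^\rho$ to $[p,\rho]$. Then

$$\frac{d\mathcal E}{dp}=\frac1{\alpha\chi(p)}-\frac2{D(p)}+\frac{2p\gamma(p)\xi(p)}{D(p)^2}. \tag{3.13}$$

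This is zero for $p<t_0$. It is positive for $p>t_0$, because $\chi/D$ decreases there. Thus, for all $p\le\rho$,

$$e(p,\rho)\ge f(\rho):=\bar e(\rho)+(Y-Y_\rho)m(\rho),$$

where $\bar e(\rho)$ is the value of $e(p_\rho,\rho)$ at noise level $Y_\rho$. By (3.4) and criticality, $\bar e'=m\,dY_\rho/d\rho$. Hence $f'=(Y-Y_\rho)m'$. So $f$ has a unique minimum, at the $\rho$ for which $Y_\rho=Y$, and there the bound is attained at $p_\rho$.

For $\rho>R(0)$, dilate $\chi^{R(0)}$. This lowers $\omega$, so (3.13) remains nonnegative, and (3.12) with $B=0$ gives $e(p,\rho)\ge f(R(0))$. For any $\rho<\alpha$, the constant profile $1/(2(\alpha-\rho))$ gives

$$e(p,\rho)\ge(1-\rho/\alpha)\big(\sigma^2+(1-\rho)^2\big), \tag{3.14}$$

which is at least $f(1+)$ when $\rho\le1$.

Every minimizer therefore has $Y_\rho=Y$, has $p\le t_0$, and has $\chi^\rho$ as its optimal profile. The identity $e=(Y-p)/D_0$ forces $p=p_\rho$. This proves the first two lines. For $Y\ge2\alpha$, Lemma 1(a) gives $p=0$, and the third line follows by dilation as in the proof of Theorem 3.

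*Step 4: small noise and any $\alpha>1$.* At $\sigma=0$, Lemma 5(a) shows that $e$ vanishes only at $(1,1)$. So for small $\sigma$ all minimizers are near $(1,1)$. In a fixed neighbourhood of $\rho=1$, the right side of (3.14) has its unique minimum at $1+\delta_\sigma$. Step 1 did not use $\alpha\ge12$, and it shows that $e$ attains this value. The identity $e=(Y-p)/D_0$ again determines $p$. ∎

**Remark 2.** In the first regime the squared error is $2\delta_\sigma+3\delta_\sigma^2=\sigma^2/(\alpha-1)+O(\sigma^4)$. At small noise, the exact constant in (1.1) is therefore $\sqrt{b\alpha/(\alpha-1)}$.

### 3.5 NGPR with Known Signal Norm

Put $\sigma_F^2=2(\alpha-1)^2/\alpha$, so that $t_\sigma<1$ exactly when $\sigma>\sigma_F$. In our normalization, the prediction of [6, Proposition 2] is that $\check p$ converges to

$$p_F(\sigma)=\begin{cases}1-\dfrac{\sigma^2}{2(\alpha-1)},&\sigma^2\le\sigma_F^2,\\[4pt] t_\sigma^3/\alpha,&\sigma_F^2<\sigma^2<2\alpha-1,\\ 0,&\sigma^2\ge2\alpha-1.\end{cases}$$

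**Theorem 5.** Let $\alpha_0=(3+\sqrt{13})/2$.

(a) For every $\alpha>1$, w.h.p. $\check p$ exceeds a positive constant when $\sigma^2<2\alpha-1$. There is $\varepsilon(\alpha)>0$ such that $\check p\to p_F(\sigma)$ whenever $\sigma^2>2\alpha-1-\varepsilon(\alpha)$.

(b) If $\alpha\ge\alpha_0$, then $\check p\to p_F(\sigma)$ for every $\sigma>0$.

(c) If $1<\alpha<\alpha_0$, then for each $\sigma$ slightly above $\sigma_F$ there is $c>0$ such that w.h.p. $\check p\le p_F(\sigma)-c$.

*Proof.* (a) By Lemmas 1 and 2, the points of $\mathcal M_1$ have $p>0$ exactly when $Y<2\alpha$. The proof of Theorem 3(c) applies, since Lemma 2 now excludes an affine limit for every $\alpha>1$.

(b) By (a) we may assume $Y<2\alpha$. A direct computation gives

$$\Theta\Big(\frac{3z}{2(1-z^2)},z\Big)=\frac{(2-z)(1-3z-z^2)}{2(1-z)(1+z)^2}, \tag{3.15}$$

which has the sign of $1/\alpha_0-z$.

At a minimizer, every $t<1$ has $z(t)<1/\alpha\le1/\alpha_0$, and therefore $\kappa_\alpha(z)\le3z/(2(1-z^2))$. By (3.15) and (F1), $\Theta(\kappa_\alpha(z),z)>0$. Theorem 2(c) then forces $t_1=1$.

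If $t_0=1$, then (3.8) gives $p=1-\sigma^2/(2(\alpha-1))\ge1/\alpha$, so $\sigma\le\sigma_F$. If $t_0<1$, then Lemma 1(a) gives $t_0=t_\sigma$ and $p=t_\sigma^3/\alpha$, so $\sigma>\sigma_F$. In both cases $p=p_F(\sigma)$.

(c) Let $\sigma_F^2<\sigma^2<2\alpha-1$ and $(p,1)\in\mathcal M_1$. Put $s=(\alpha p)^{1/3}<\alpha$. By (3.8) and the AM–GM inequality,

$$2\alpha-Y=t_0^2+2s^3/t_0-2s^3/\alpha\ge3s^2-2s^3/\alpha.$$

Hence $p\le p_F(\sigma)$. Equality forces $t_0=s=t_\sigma<1$ and $G'(t_0)=0$.

Assume equality. Since $\overline G\ge0$, we have $G''(t_0+)\le0$, that is, $\Omega(t_0+)\le1/\alpha$. Equivalently, $\kappa(t_0+)\ge\kappa_\alpha(t_\sigma/\alpha)$. We also have $\Theta(t_0+)\ge0$. This follows from Theorem 2(b) if $t_0<t_1$, and from Theorem 2(c) and (F2) otherwise. By (F1),

$$\Theta\big(\kappa_\alpha(t_\sigma/\alpha),\,t_\sigma/\alpha\big)\ge0.$$

As $\sigma\downarrow\sigma_F$, the left side tends to (3.15) at $z=1/\alpha$, which is negative. So for $\sigma$ close to $\sigma_F$ we have $p<p_F(\sigma)$ on the compact set $\mathcal M_1$. ∎

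## 4 Concluding Remarks

For the Gaussian full-rank frame, ERM tolerates as much noise as any estimator exactly when there are at least two measurements per real unknown. Knowing $\|x_0\|$ restores the optimal threshold for all $\alpha>1$.

Some cases are not solved in closed form. For $1<\alpha<12$ and intermediate noise, Theorems 1 and 2 reduce the error to a finite-dimensional min–max problem, but we have not proved that its minimizer is unique. We have no explicit expression for $\sigma_c$ when $\alpha<2$. Non-Gaussian frames, rank-one frames and the cost of computing $\widehat x$ are not addressed.

## A Free Energy Bounds

Let $S_N$ be the unit sphere of $\mathbb K^N\cong\mathbb R^M$, where $M=bN$. Let $r_1,r_2,\dots$ be i.i.d. centered Gaussian fields on $S_N$ with covariance $\Xi(v^*v')$. For a function $\chi\ge0$ on $[0,1]$, put

$$\Psi(\chi)=\frac{\Xi(0)}{D(0)}+\int_0^1\frac{\Xi'(q)}{D(q)}dq,\qquad D(q)=1+\Xi'(q)\chi(q)+\int_q^1\Xi''\chi.$$

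Since $\Xi,\Xi',\Xi''\ge0$ on $[0,1]$, the functional $\Psi$ is nonincreasing in $\chi$. Substituting $t=p+(\rho-p)q$ in (3.1) and dividing profiles by $\rho-p$ gives

$$e(p,\rho)=\sup\Big\{\Psi(\chi)-\frac1\alpha\int_0^1\frac{dq}{\chi}:\ \chi\text{ a profile on }[0,1]\Big\}. \tag{A.1}$$

**Lemma 3.** Let $n/M\to\alpha$ and $Z=\int_{S_N}\exp(-\frac\beta2\sum_{i\le n}r_i^2)\,dv$. Then $\mathbb E|\log Z-\mathbb E\log Z|=o(n)$, and the following bounds hold.

(a) If $\chi$ is a piecewise affine profile with slopes in $(-\beta,0)$, then

$$\limsup\frac1n\mathbb E\log Z\le-\frac\beta2\Big(\Psi(\chi)-\frac1\alpha\int_0^1\frac{dq}\chi\Big).$$

(b) If $\beta\ge2$, then $\liminf\frac1n\mathbb E\log Z\ge-\frac\beta2e(p,\rho)-C\log\beta$, with $C$ independent of $\beta$.

The proof uses a perturbation. The kernels $Q=\operatorname{Re}v^*v'$ and $T=|v^*v'|^2$ are positive semidefinite. List their nonconstant monomials as $K_1,K_2,\dots$ in order of degree, and let $g_j$ be independent centered Gaussian fields with covariance $K_j$. Set

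$$s=N^{3/8},\qquad \delta=N^{-1/8},\qquad H_{\mathbf u}=s\sum_j2^{-j}u_jg_j\quad(\mathbf u\in[0,3]^{\mathbb N}).$$

The series converges uniformly on $S_N$ almost surely.

Let $\Gamma_N$ be a random finite measure on $S_N$, independent of the $g_j$. Put $\phi(\mathbf u)=\log\int e^{H_{\mathbf u}}d\Gamma_N$ and $F=\mathbb E\phi$. Write $\langle\cdot\rangle$ for the average over independent samples from the normalization of $e^{H_{\mathbf u}}\Gamma_N$. Gaussian integration by parts gives

$$\partial_{u_j}F=s^24^{-j}u_j(1-\mathbb E\langle K_j\rangle)\in[0,6s^24^{-j}]. \tag{A.2}$$

In particular, the perturbation changes $F$ by $O(s^2)=o(N)$. Let $\Delta_j=F(\mathbf u+\delta\mathbf e_j)+F(\mathbf u-\delta\mathbf e_j)-2F(\mathbf u)\ge0$.

**Lemma 4.** Suppose $\sup_{\mathbf u}\mathbb E|\phi-F|=O(\sqrt N)$. Let $\mathbf u_N\in[1,2]^{\mathbb N}$ satisfy $\Delta_j=o(s^2\delta)$ for each $j$. Then, along a subsequence, the law of $Q$ under $\mathbb E\langle\cdot\rangle$ converges to a measure $\mu$ on $[0,1]$. Put $\chi_\mu(q)=\int(1-\max\{q,q'\})\,\mu(dq')$. For fresh fields $r_i'$, a fresh standard Gaussian vector $g\in\mathbb R^M\cong\mathbb K^N$, and fixed $m$ and $\lambda>0$,

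$$\mathbb E\log\big\langle e^{-\frac\beta2\sum_{i\le m}r_i'^2}\big\rangle\to-\frac{m\beta}2\Psi(\beta\chi_\mu),\qquad \mathbb E\log\big\langle e^{-\frac\lambda2|g^*v|^2}\big\rangle\to-\frac b2\int_0^1\frac{dq}{\lambda^{-1}+\chi_\mu}.$$

*Proof.* Let $\vartheta=s2^{-j}\delta$ and $a=\frac12\big(F(\mathbf u+\delta\mathbf e_j)-F(\mathbf u-\delta\mathbf e_j)\big)$. We have $\log\langle e^{\pm\vartheta g_j}\rangle=\phi(\mathbf u\pm\delta\mathbf e_j)-\phi(\mathbf u)$. Jensen's inequality and $e^{|x|}\le e^x+e^{-x}$ give

$$\mathbb E\langle|\vartheta g_j-a|\rangle\le\log2+\Delta_j/2+O(\sqrt N)=o(s^2\delta).$$

Hence $\mathbb E\langle|g_j-\mathbb E\langle g_j\rangle|\rangle=o(s)$. For a bounded function $f$ of $m$ samples, integrating $\mathbb E\langle fg_j(v^1)\rangle$ by parts now gives

$$m\,\mathbb E\langle fK_j^{1,m+1}\rangle=\mathbb E\langle f\rangle\,\mathbb E\langle K_j^{1,2}\rangle+\sum_{l=2}^m\mathbb E\langle fK_j^{1,l}\rangle+o(1).$$

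Pass to a subsequence along which the array of inner products converges in law. The limiting array of pairs $(Q,T)$ satisfies the Ghirlanda–Guerra identities.

We claim that the limiting inner products are real. Otherwise, for some $\varepsilon>0$, the event $T-Q^2\ge\varepsilon^2$ has probability $c>0$. Let $P_m$ be the probability that it holds for all pairs among $m$ samples. The identities and a union bound give $P_{m+1}\ge cP_m$, so every $P_m$ is positive.

Large tournaments contain large transitive subtournaments. So for every $m$ there are unit vectors with $\operatorname{Im}v_i^*v_j\ge\varepsilon$ for all $i<j\le m$. Hilbert's inequality gives

$$\pi m\ge\Big|\sum_{i\ne j}\frac{v_i^*v_j}{j-i}\Big|\ge2\varepsilon\sum_{l=1}^{m-1}\frac{m-l}l,$$

which fails for large $m$. This proves the claim, and Proposition 3 now describes the limiting array.

Let $V\in(0,1]$ be either average inside the logarithms. Its moments are expectations of bounded continuous functions of finitely many inner products. Also $\mathbb E\log^2V$ is bounded, by Jensen's inequality. So the limit of $\mathbb E\log V$ is a continuous function of $\mu$, and it suffices to compute it for $\mu$ with finite support $q_0<\dots<q_k$.

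For such $\mu$, realize each field on the cascade with variance $\Xi(q_0)$ at the root and increments $\Xi(q_l)-\Xi(q_{l-1})$. The remaining variance $\Xi(1)-\Xi(q_k)$ is averaged with exponent $\zeta=1$. Apply Proposition 2, using for a standard normal $\mathsf g$ the identity

$$\frac1\zeta\log\mathbb E\exp\Big(-\frac{\zeta\beta(x+\sqrt a\,\mathsf g)^2}{2D}\Big)=-\frac{\beta x^2}{2(D+\zeta\beta a)}-\frac1{2\zeta}\log\frac{D+\zeta\beta a}D.$$

The recursion produces $D(q)=1+\beta\int_q^1\Xi'(q')\mu([0,q'])\,dq'$. After integration by parts, this is the denominator in $\Psi(\beta\chi_\mu)$. So each field contributes $-\frac\beta2\Psi(\beta\chi_\mu)$.

Since the inner products are real in the limit, the $b$ real components of $g^*v$ become independent fields with covariance $Q$. The same calculation with $\Xi(q)=q$ gives the second limit. ∎

*Proof of Lemma 3.* Write $\chi/\beta=\min_{l\le k}(c_l-\zeta_lq)$ with $0<\zeta_1<\dots<\zeta_k<1$ and breakpoints $0=q_0<\dots<q_k=1$. Take the cascade with these parameters. Attach standard Gaussian vectors $\mathsf g_{\iota|l}\in\mathbb R^M$ to its nodes, and put $J_\iota=\sum_l\sqrt{h_l}\,\mathsf g_{\iota|l}$ for $h\in[0,\infty)^k$. With $\Pi(a)$ a Poisson variable of mean $a$, use the measure

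$$\Gamma_N(dv)=\sum_\iota W_\iota\exp\Big(-\frac\beta2\sum_{i\le\Pi(\tau M)}r_i(v)^2+\sqrt M\,J_\iota\cdot v\Big)dv,\qquad0\le\tau\le\alpha,$$

and write $F=F(\tau,h,\mathbf u)$.

*Concentration.* By Proposition 2, averaging $\phi$ over the cascade and its marks changes it by $O(1)$ in $L^1$. The averaged quantity is $Cs$-Lipschitz in the Gaussian coefficients of $H_{\mathbf u}$. Adding a field $r'$ changes $\phi$ by at most $\frac\beta2\langle r'^2\rangle$, which has bounded second moment. The Gaussian and Poisson Poincaré inequalities give $\mathbb E|\phi-F|=O(\sqrt N)$, uniformly in $(\tau,h,\mathbf u)$.

The same bound on adding a field shows that replacing $\Pi(\alpha M)$ by $n$ costs $o(N)$ in $L^1$. This proves the first claim. It also shows that $\mathbb E\log Z=F(\alpha,0,\mathbf u)+o(N)$, uniformly in $\mathbf u$.

*(a)* Put $a_l=\chi(q_l)/\beta$, $B_0=1/a_0$ and $B_l=B_{l-1}+\zeta_lh_l$. We have $\sqrt M\,J\cdot v\le\|J\|^2/(2B_k)+MB_k/2$. Inserting this in the recursion of Proposition 2 gives

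$$F(0,h,\mathbf u)\le\frac M2\Big(B_k+\sum_l\frac1{\zeta_l}\log\frac{B_l}{B_{l-1}}\Big)+Cs^2.$$

Use $c_l=a_l+\zeta_lq_l=a_{l-1}+\zeta_lq_{l-1}$ and sum by parts. With $1/\zeta_{k+1}:=0$, this yields

$$F(0,h,\mathbf u)-\frac M2\sum_lc_lh_l\le\frac{M\beta}2\int_0^1\frac{dq}\chi-\frac M2\sum_l\Big(\frac1{\zeta_l}-\frac1{\zeta_{l+1}}\Big)\big(a_lB_l-1-\log(a_lB_l)\big)+Cs^2. \tag{A.3}$$

The last sum is nonnegative and tends to infinity with $\|h\|$. Also $F$ is nonincreasing in $\tau$. Hence, for $\varepsilon>0$, the function

$$F(\tau,h,\mathbf u)-\frac M2\sum_lc_lh_l+\tau M\Big(\frac\beta2\Psi(\chi)-\varepsilon\Big)-12s^2\sum_j4^{-j}\big(u_j-\tfrac32\big)^2$$

attains its maximum on $[0,\alpha]\times[0,\infty)^k\times[1,2]^{\mathbb N}$.

At a maximizer, (A.2) gives $u_j\in[3/2,7/4]$. Maximality then gives $\Delta_j\le24s^2\delta^2$ for large $N$, so Lemma 4 applies. The right derivative in $h_l$ is nonpositive, which reads

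$$1-\mathbb E\langle Q\,\mathbf 1(\iota\wedge\iota'\ge l)\rangle\le c_l.$$

By Proposition 2, it follows that $1-\mathbb E\langle\max\{Q,q\}\rangle\le c_l-\zeta_lq$ for all $l$ and $q$. Thus every limit $\mu$ satisfies $\beta\chi_\mu\le\chi$, and so $\Psi(\beta\chi_\mu)\ge\Psi(\chi)$.

Suppose the maximizer has $\tau>0$ for infinitely many $N$. Since $\partial_\tau F=M\,\mathbb E\log\langle e^{-\beta r'^2/2}\rangle$, the left derivative in $\tau$ and Lemma 4 give

$$-\tfrac\beta2\Psi(\beta\chi_\mu)\ge-\tfrac\beta2\Psi(\chi)+\varepsilon.$$

This is a contradiction, so eventually $\tau=0$. Compare the maximum with the value at $\tau=\alpha$, $h=0$, $u_j\equiv3/2$. Applying (A.3) and letting $\varepsilon\to0$ proves (a).

*(b)* We compare dimensions $N-1$ and $N$ by restricting to a random hyperplane. Let $f>0$ be continuous on $S_N$, and let $\bar f(g)$ be its mean over $\{v:g^*v=0\}$. We claim that

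$$\mathbb E\log\bar f(g)\le\mathbb E\log\int f(v)e^{-\lambda|g^*v|^2/2}dv+\frac b2\log(1+\lambda)+o(1), \tag{A.4}$$

with an error independent of $f$.

Let $\varphi_a$ be the density of $\mathcal N(0,aI_b)$. Let $d_N\sim(M/2\pi)^{b/2}$ be the density at zero of one $\mathbb K$-coordinate of $v$. As $a\to0$,

$$\int f(v)\,\varphi_a(g^*v)\,dv\to d_N\|g\|^{-b}\bar f(g).$$

Write $g=\sqrt{1-\epsilon}\,g'+\sqrt\epsilon\,g''$ with $\epsilon=1/(1+\lambda)$ and $g',g''$ independent copies of $g$. Fatou's lemma gives

$$\mathbb E_{g''}\,d_N\|g\|^{-b}\bar f(g)\le\int f(v)\,\varphi_\epsilon(\sqrt{1-\epsilon}\,g'^*v)\,dv.$$

Now (A.4) follows from Jensen's inequality and $\mathbb E\log(d_N\|g\|^{-b})\to-\frac b2\log2\pi$.

Let $F_N(\mathbf u)=F(\alpha,0,\mathbf u)$. Let $\langle\cdot\rangle$ refer to the perturbed system on $S_N$ with $h=0$ and $\Pi(\alpha b(N-1))$ fields. Its restriction to a hyperplane is the system in dimension $N-1$, except for the value of $s$. By (A.2), that change costs $O(s_N^2-s_{N-1}^2)=o(1)$. So (A.4) gives $F_N(\mathbf u)-F_{N-1}(\mathbf u)\ge I_N(\mathbf u)-o(1)$ uniformly, where

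$$I_N=\mathbb E\log\big\langle e^{-\frac\beta2\sum_{i\le\Pi(\alpha b)}r_i'^2}\big\rangle-\mathbb E\log\big\langle e^{-\frac\lambda2|g^*v|^2}\big\rangle-\frac b2\log(1+\lambda)$$

is uniformly bounded.

Let the $u_j$ be i.i.d. uniform on $[1,2]$. By (A.2), $\mathbb E_{\mathbf u}\sum_j\Delta_j=O(s^2\delta^2)=O(\sqrt N)$. By Markov's inequality we can choose $\mathbf u_N$ with $\sum_j\Delta_j\le N^{9/16}=o(s^2\delta)$ and $I_N(\mathbf u_N)\le\mathbb E_{\mathbf u}I_N+o(1)$.

Take $\lambda=\beta^2$. By Lemma 4, every limit point of $I_N(\mathbf u_N)$ has the form

$$-\frac{\alpha b\beta}2\Big(\Psi(\beta\chi_\mu)-\frac1\alpha\int_0^1\frac{dq}{\beta\chi_\mu+1/\beta}\Big)-\frac b2\log(1+\beta^2).$$

The function $\beta\chi_\mu+1/\beta$ is a profile, and adding $1/\beta$ lowers $\Psi$ by at most $\Xi(1)\Xi'(1)/\beta$. By (A.1), the displayed quantity is at least $-\frac{\alpha b\beta}2e(p,\rho)-C\log\beta$. Summing the increments of $\mathbb E_{\mathbf u}F_N$ proves (b). ∎

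## B Technical Lemmas

**Lemma 5.** Let $\alpha>1$ and $0\le p<\rho$.

(a) We have $e(p,\rho)>0$, also when $\sigma=0$.

(b) There is a unique optimal profile, and it is characterized by (3.3).

(c) Rescaled to $[0,1]$, this profile depends continuously on $(Y,p,\rho)$, locally uniformly on $[0,1)$. The function $e$ is $C^1$ and satisfies (3.4). It satisfies (3.5) if $\gamma$ is bounded.

*Proof.* (a) For $\chi=K(\varepsilon+\rho-t)$ we have $D\le1+2\rho\chi$. Therefore

$$\liminf_{K\to\infty}K\mathcal E(\chi)\ge\int_p^\rho\frac{t/\rho-1/\alpha}{\varepsilon+\rho-t}\,dt,$$

which is positive for small $\varepsilon$.

(b) *Existence.* Along a maximizing sequence $\chi(p)$ is bounded. Otherwise concavity gives $D\to\infty$ on $[p,\rho)$ along a subsequence, contradicting (a). So a subsequence converges locally uniformly on $[p,\rho)$. By Fatou's lemma, the limit $\chi$ has $\mathcal E(\chi)\ge e$. Allowing profiles to vanish at $\rho$ does not change the supremum, as one sees by adding a small constant.

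Suppose $\chi(\rho-)=0$. Replace $\chi$ on $[s,\rho]$ by a tangent line $\ell\ge\chi$ at $s$. The terms involving $D$ lose at most $C\int(\ell-\chi)$, while the remaining term gains at least $\int(\ell-\chi)/(\alpha\chi(s)^2)$. For $s$ near $\rho$, optimality forces $\chi=\ell$. Then $\int1/\chi=\infty$, a contradiction. So $\chi$ is a profile.

*Uniqueness.* Weighted harmonic means of profiles are profiles, so the functions $h=1/\chi$ form a convex set. We can write $D(t)=1+\int h^{-1}d\nu_t$ for a positive measure $\nu_t$. The functional

$$H_t(h)=\Big(\int h^{-1}d\nu_t\Big)^{-1}=\min\Big\{\int f^2h\,d\nu_t:\int f\,d\nu_t=1\Big\}$$

is concave, and $1/D(t)=H_t/(1+H_t)$. So $\mathcal E$ is concave in $h$. Since $x/(1+x)$ is strictly concave, two maximizers have the same $D$, and hence the same $\chi$.

*Characterization.* By Fubini's theorem, the first variation in a direction $\psi$ is

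$$-\psi(p)G(p)-\int_p^\rho\psi G'=-\psi(\rho)G(\rho)+\int_p^\rho\psi'G. \tag{B.1}$$

The admissible directions $\pm1$, $-(t-s)_+$ and $\pm\chi$ give (3.3).

Conversely, (3.3) makes (B.1) nonpositive for $\psi=\tilde\chi-\chi$, for every profile $\tilde\chi$. The left side of (B.1) is continuous in the uniform norm. So the initial derivative of $\mathcal E$ along the harmonic interpolation from $\chi$ to any profile is nonpositive. Concavity in $h$ gives optimality.

(c) The compactness argument in (b) is locally uniform in the parameters. Uniqueness then gives continuity of the maximizer. In (A.1) only $\Psi$ depends on the parameters, and its parameter derivatives are continuous under bounded, locally uniform convergence of $\chi$ on $[0,1)$. Danskin's theorem shows that $e$ is $C^1$.

Since $e\ge\mathcal E$, its derivatives can be computed along any family of profiles through the optimal one on which $\mathcal E$ is differentiable. Keeping $\chi$ fixed gives $\partial_Ye$. If $p>0$, then $G(p)>0$, so (3.3) makes $\chi$ constant near $p$. Extending it by that constant gives $\partial_pe$, and the case $p=0$ follows by continuity. Extending $\chi$ affinely beyond $\rho$ gives (3.5). Finally, the profile $\lambda^{-1}\chi(t/\lambda)$ on $[\lambda p,\lambda\rho]$ has value

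$$\frac{Y-2\lambda p}{D_0}+\lambda^2\Big(e-\frac{Y-2p}{D_0}\Big).$$

Differentiating at $\lambda=1$ gives the last identity in (3.4). ∎

**Lemma 6.** For each $\alpha>1$, the system (3.11) has a solution with $u>1$. Every such solution satisfies $2u<w+1$, and $\theta-1$ has the sign of $\alpha-2$.

*Proof.* With $u=e^s$, the first two equations reduce to $\sinh(\alpha s)=\alpha(e^s-1)$. The left side is the smaller one for small $s>0$ and the larger one for large $s$. So a solution exists.

Let $\Phi(x)=(x-1)/\log x$, which is increasing. Every solution satisfies

$$\Phi(u)=\frac{w^2-1}{2w\log w}.$$

Comparing with $\Phi((w+1)/2)$ shows that $2u<w+1$ is equivalent to $w\log w>(w+1)\log\frac{w+1}2$. This holds by strict convexity of $x\log x$.

Next, $\alpha-2$ has the sign of $r-u$, where $r=\sqrt w$. Comparing $\Phi(r)$ with $\Phi(u)$ shows that this is the sign of $-(r-1)(r^2-2r-1)$. That is the sign of $w_*-w$, where $w_*=3+2\sqrt2$.

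Similarly, $\theta-1$ has the sign of $\frac{w(w+1)}{3w-1}-u$. Applying $\Phi$ shows that this is the sign of

$$f(w)=a(w)\log w-\log\frac{w(w+1)}{3w-1},\qquad a(w)=\frac{2w(w-1)}{(w+1)(3w-1)}.$$

We have $f(1)=f(w_*)=0$. With $P=5w^2-2w+1>0$, differentiation gives

$$a'=\frac{2P}{(w+1)^2(3w-1)^2},\qquad \frac{f'}{a'}=\log w-\frac{(w-1)(w+1)^2(3w-1)}{2wP},$$

$$\Big(\frac{f'}{a'}\Big)'=-\frac{(w-1)^2(15w^4-32w^3-14w^2-1)}{2w^2P^2}.$$

The quartic is negative at $w=1$ and has exactly one positive root, by Descartes' rule. So $f'/a'$, which vanishes at $w=1$, first increases and then decreases to $-\infty$. Hence $f$ also first increases and then decreases on $(1,\infty)$. It follows that $f(w)$ has the sign of $w_*-w$, which is the sign of $\alpha-2$. ∎
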